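# The optimal rate for detecting non-valid instruments in sparse regression with bounded design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model with $s$ non-zero coefficients among $K$ and with $L$ valid instruments, Gautier and Tsybakov estimate the covariances between the structural error and $L_1$ doubtful instruments. Their sup-norm rate is $r_1+sr$, where $r=\sqrt{\log(2L)/n}$ and $r_1=\sqrt{\log(2L_1)/n}$, and they ask whether it is optimal. We answer this for i.i.d. data with bounded regressors and instruments and with sensitivities bounded away from zero. We assume that $sr$ is small, that $s^2\le K^{1-\delta}$, and that $L\ge K$ and $L_1$ are at most polynomial in $K$. If $d$ regressors may be endogenous and the error has $q\ge2$ moments, the minimax rate is
$$r_1+\min(d,s)\,r+sr^2+r_1^{\,q/(q+2)}(sr)^{2/(q+2)}.$$
For large $s$, their rate is therefore optimal exactly when $d\gtrsim s$. A power of the sparsity, $s^{1/3}$ for four moments, is unavoidable even when no regressor is endogenous. The last term disappears if the error is mean independent of the valid instruments. The rate is attained in polynomial time without knowledge of $q$.

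*Keywords:* instrumental variables, non-valid instruments, sparsity, heteroscedasticity, minimax lower bounds.

## 1. Introduction

We observe $n$ independent copies of a vector $(y,x,z,\bar z)$ satisfying
$$y=x^T\beta+u,\qquad \mathbb E[zu]=0,\qquad \mathbb E[\bar zu]=\theta. \tag{1.1}$$
The vector $\beta\in\mathbb R^K$ has at most $s$ non-zero coordinates. The first $d$ regressors may be endogenous, and the others belong to the list $z$ of $L$ valid instruments. The $L_1$ instruments in $\bar z$ are doubtful: $\bar z_l$ is valid if and only if its *non-validity indicator* $\theta_l$ vanishes. All three dimensions may exceed $n$.

Section 9 of Gautier and Tsybakov (2012) estimates $\theta$ in two steps. Their *STIV* estimator provides a pilot $\widehat\beta$ and a bound $\widehat b$ on its $\ell_1$ error. Their *STIV-NV* estimator then recovers $\theta$ from the residuals, with sup-norm error of order $r_1+sr$. They observe that this rate involves the sparsity of $\beta$ but not that of $\theta$, and leave open whether another estimator can do better.

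We find the minimax rate for bounded designs with strong valid instruments, under the conditions on the dimensions given in Assumption 2.2. Three cases illustrate the answer. In all three we take $\log(2L_1)\asymp\log(2L)$, so that the *STIV-NV* rate is $sr$.

**Case 1. Many endogenous regressors.** If $d\gtrsim s$, the rate $sr$ cannot be improved. This holds even if the errors are bounded, every regressor has its own strong instrument, and at most one instrument is non-valid.

**Case 2. Few endogenous regressors.** Suppose that the error has four moments, as in Scenario 5 of Gautier and Tsybakov (2012). For $d\le s$ the minimax rate is
$$\big(d+s^{1/3}\big)\sqrt{\frac{\log L}{n}}.$$
With a bounded number of endogenous regressors, one can thus gain a factor $s^{2/3}$ and no more. With $q$ moments, $1/3$ becomes $2/(q+2)$.

**Case 3. Mean independence.** If $\mathbb E[zu]=0$ is strengthened to $\mathbb E[u|z]=0$, the rate for $d\le s$ is $(1+d)\sqrt{\log L/n}$, and two moments suffice. The two usual notions of exogeneity therefore give rates that differ by a power of $s$.

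Gautier, Rose and Tsybakov (2018) and Gautier and Rose (2022) extend the original approach to settings where the valid instruments are not known in advance. Guo, Kang, Cai and Small (2018) and Fan, Guo and Mei (2022) study specification tests with one endogenous regressor and many covariates. We know of no earlier determination of the minimax rate for $\theta$ in (1.1).

The closest lower bounds concern Gaussian models without endogeneity. There a coefficient or a partial covariance has rate $n^{-1/2}+s\log K/n$ (Ren, Sun, Zhang and Zhou (2015), Cai and Guo (2017)). The sum of all the coefficients has rate $s\sqrt{\log K/n}$ (Cai and Low (2004), Cai and Guo (2017)), and Xie and Huang (2026) treat general linear functionals. We use their device of mixing over a random support, and our terms $r_1$ and $sr^2$ are of this familiar kind.

The other two terms need new constructions. In the main one, the valid moment conditions fail slightly on most of the population and are restored on a rare event where the error is large. This recalls the irregular identification of Khan and Tamer (2010). It also contrasts with the root-$n$ results of Athey, Imbens and Wager (2018) and Bradic, Chernozhukov, Newey and Zhu (2019), which concern functionals of a sparse or approximately sparse conditional mean.

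Our estimator combines several known ideas. Balancing the regressors in sup-norm removes the bias of a sparse pilot, as in Athey, Imbens and Wager (2018). Residuals of an $\ell_1$-constrained regression trade bias against variance, as in Armstrong, Kolesár and Kwon (2020). Weights built sequentially preserve a martingale structure, as in Deshpande, Mackey, Syrgkanis and Taddy (2018). We compute the weights by the exponentiated gradient algorithm of Kivinen and Warmuth (1997).

We do not treat unbounded designs, large values of $sr$, or the scenarios of Gautier and Tsybakov (2012) that rely on symmetry or on a known error distribution. The proofs are in Section 6.

## 2. Definitions and Notation

We write $\mathbb E_n$ for the sample mean, $|\cdot|_p$ for the $\ell_p$ norm, $J(\beta)$ for the support of $\beta$, and $\mathrm{TV}$ for the total variation distance. The vector $\Delta_J$ agrees with $\Delta$ on $J$ and vanishes elsewhere. Set
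$$J_{\rm end}=\{1,\dots,d\},\qquad J_{\rm exo}=\{d+1,\dots,K\},\qquad r=\sqrt{\frac{\log(2L)}n},\qquad r_1=\sqrt{\frac{\log(2L_1)}n}.$$
Throughout, $q\in[2,\infty)$, $\kappa\in(0,1/16]$, $\delta\in(0,1)$, $B\ge1$ and $\alpha\in(0,1/3)$ are fixed. Positive constants $c,C,c_0,K_0$ depend only on these five numbers, and $c,C$ may change between occurrences.

**Definition 2.1.** For $0\le d\le K$ and $\sigma>0$, let $\mathcal P$ be the class of laws of $(y,x,z,\bar z)$ with the following properties.

(a) All coordinates of $x,z,\bar z$ lie in $[-1,1]$, and $z_k=x_k$ for $k\in J_{\rm exo}$.

(b) Model (1.1) holds with $|J(\beta)|\le s$ and $\mathbb E|u|^q\le\sigma^q$.

(c) The matrix $\Psi=\mathbb E[zx^T]$ satisfies $|\Psi\Delta|_\infty\ge\kappa|\Delta|_\infty$ whenever $|\Delta_{J^c}|_1\le3|\Delta_J|_1$ for some $J$ with $|J|\le s$.

Let $\mathcal P^{\circ}$ be the subclass on which $\mathbb E[u|z]=0$.

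Condition (c) is a lower bound on the population $\ell_\infty$ sensitivity of Gautier and Tsybakov (2012), with their tuning constant equal to $1/2$. It applies to the difference of any two $s$-sparse vectors, so $\beta$ and $\theta=\theta(P)$ are identified. No sparsity is imposed on $\theta$, on the first stage, or on the regression of $\bar z$ on $x$.

**Assumption 2.2.** We have $K\ge K_0$ and
$$s\ge2,\qquad s^2\le K^{1-\delta},\qquad K\le L\le K^B,\qquad 1\le L_1\le K^B,\qquad sr\le c_0,$$
where $K_0$ is sufficiently large and $c_0\le1$ is sufficiently small.

The last condition describes the regime in which the question was posed. The assumption implies $r_1\le\sqrt B\,r$. The two rates of this paper are
$$\psi^\circ=r_1+\min(d,s)\,r+sr^2,\qquad \psi=\psi^\circ+r_1^{\,q/(q+2)}(sr)^{2/(q+2)}.$$

## 3. The Sequentially Balanced Estimator

Subtracting a linear combination of exogenous regressors from $\bar z_l$ does not change its covariance with $u$. We choose the combination so that what remains is nearly orthogonal to these regressors in the sample. The coefficients used for observation $i$ depend only on earlier observations.

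Put $w_i=(x_i)_{J_{\rm exo}}\in\mathbb R^K$. Fix $l\le L_1$ and a radius $R\ge1$. Starting from $G_0=0\in\mathbb R^K$, define for $i=1,\dots,n$
$$\zeta_{ki}=\frac{R\sinh\big(G_{k,i-1}/(2R)\big)}{\sum_{k'=1}^K\cosh\big(G_{k',i-1}/(2R)\big)},\qquad e_i=\bar z_{li}-\zeta_i^Tw_i,\qquad G_i=G_{i-1}+e_iw_i. \tag{3.1}$$
Given a pilot $\widehat\beta$, which may use the whole sample, set
$$\widehat\theta_l(R)=\frac1n\sum_{i=1}^ne_i\,(y_i-x_i^T\widehat\beta).$$
In the *clipped* version, $\zeta_i^Tw_i$ is replaced by its projection onto $[-1,1]$ in the definition of $e_i$.

**Proposition 3.1.** *Assume (a), $K\le L$ and $1\le R\le1/r$. For every sample, both versions satisfy*
$$\max_i|e_i|\le2R,\qquad \mathbb E_n[e^2]\le10,\qquad \big|\mathbb E_n[ew]\big|_\infty\le3/R.$$

To select $R$ we use a bound $\widehat b$ on the $\ell_1$ error of the pilot. Let $\mathcal R$ be the set of powers of $2$ in $[1,1/r]$. For $R\in\mathcal R$, consider the cube
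$$I(R)=\big\{\vartheta\in\mathbb R^{L_1}:\ |\vartheta-\widehat\theta(R)|_\infty\le6\widehat b/R\big\}.$$

**Definition 3.2.** Let $\widehat R$ be the largest $R\in\mathcal R$ for which the cubes $I(R')$, $R'\in\mathcal R$, $R'\le R$, have a common point. The *sequentially balanced estimator* is $\widehat\theta=\widehat\theta(\widehat R)$. We write $\widehat\theta^\circ$ for the clipped version with $R=1/r$.

This is the intersection rule of Goldenshluger and Nemirovski (1997) with the roles exchanged: here the bias bound is known and the variance is not. Like *STIV-NV*, the second step takes $\widehat\beta$ and $\widehat b$ as inputs and uses neither $q$ nor $\sigma$. It costs $O(nKL_1\log n)$ operations.

## 4. Rates of Convergence and Selection of the Instruments

### 4.1. Lower Bound

**Theorem 4.1.** *Under Assumption 2.2, there are a law $P_0$ and a finite family $(P_\omega)_{\omega\in\Omega}$ in $\mathcal P$ such that*
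$$\theta(P_0)=0,\qquad |J(\theta(P_\omega))|=1,\qquad |\theta(P_\omega)|_\infty\ge c\,\sigma\psi,$$
*and*
$$\mathrm{TV}\Big(P_0^{\otimes n},\ \frac1{|\Omega|}\sum_{\omega\in\Omega}P_\omega^{\otimes n}\Big)\le\alpha. \tag{4.1}$$
*Consequently, every estimator $\widetilde\theta$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb P\big(|\widetilde\theta-\theta|_\infty\ge c\,\sigma\psi/2\big)\ge\frac{1-\alpha}2.$$
*The same statements hold with $(\mathcal P^\circ,\psi^\circ)$ in place of $(\mathcal P,\psi)$.*

In these laws all regressors and instruments take the values $\pm1$, so their normalization plays no role. They are centered, as is $u$, so an intercept can be added. The $L^q$ and $L^2$ norms of each $z_lu$ are comparable, and the same is true of each $\bar z_lu-\theta_l$. These are the moment ratios controlled in Scenarios 4 and 5 of Gautier and Tsybakov (2012).

### 4.2. Upper Bound

As a pilot we take the instrumental variables form of the Dantzig selector of Candès and Tao (2007):
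$$\widehat\beta\in\operatorname{argmin}\Big\{|\beta'|_1:\ \big|\mathbb E_n[z(y-x^T\beta')]\big|_\infty\le\lambda\Big\},\qquad \lambda=C_1\sigma r,\qquad \widehat b=\frac{8s\lambda}\kappa. \tag{4.2}$$
Here $C_1$ is a large enough constant depending only on $\alpha$. We set $\widehat\beta=0$ if the constraint cannot be met.

**Theorem 4.2.** *Under Assumption 2.2 and with the pilot (4.2),*
$$\sup_{P\in\mathcal P}\mathbb P\big(|\widehat\theta-\theta|_\infty>C\sigma\psi\big)\le\alpha,\qquad \sup_{P\in\mathcal P^\circ}\mathbb P\big(|\widehat\theta^\circ-\theta|_\infty>C\sigma\psi^\circ\big)\le\alpha.$$

The exponent $2/(q+2)$ can be read from Proposition 3.1. Take $\sigma=1$. The exogenous part of the pilot error contributes a bias of order $sr/R$. The weight $e$ has a bounded second moment, but it can be of order $R$ on an event of probability $R^{-2}$. On that event $u$ can be of order $R^{2/q}$, which gives a stochastic error of order $R^{2/q}r_1$. Equating the two contributions yields the last term of $\psi$. Theorem 4.1 shows that no procedure escapes this trade-off.

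The upper bound allows any $\theta$, while the lower bound uses a single non-valid instrument. Hence the sparsity of $\theta$ does not affect the minimax rate.

### 4.3. Selection and Confidence Sets

**Corollary 4.3.** *Under Assumption 2.2, the following statements hold over $\mathcal P$. They also hold over $\mathcal P^\circ$, with $\psi^\circ$ and $\widehat\theta^\circ$.*

*(i) If all non-zero $|\theta_l|$ exceed $2C\sigma\psi$, thresholding $\widehat\theta$ at $C\sigma\psi$ recovers the signs of $\theta$ with probability at least $1-\alpha$. If they are only known to be at least $c\sigma\psi$, every estimator of $J(\theta)$ fails with probability at least $(1-\alpha)/2$ under some such law.*

*(ii) The cube with center $\widehat\theta$ and half-width $C\sigma\psi$ has uniform coverage at least $1-\alpha$. Every confidence set with this coverage has sup-norm diameter at least $c\sigma\psi$ with probability at least $1-3\alpha$ under $P_0$.*

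## 5. Further Results

### 5.1. Arbitrary Pilot Estimators

The analysis of the second step needs neither sparsity nor identification. In particular, it applies to the *STIV* estimator and its data-driven error bound.

**Theorem 5.1.** *Assume (a), $K\le L$, $r\le1$ and $r_1\le\sqrt B\,r$. Let (1.1) hold with $\mathbb E|u|^q\le\sigma^q$. Let $\widehat\beta,\widehat b$ be any statistics, put $\Delta=\widehat\beta-\beta$, and fix a number $b>0$.*

*(i) Outside an event of probability at most $\alpha$, the inequalities $|\Delta_{J_{\rm exo}}|_1\le\widehat b\le b$ imply*
$$|\widehat\theta-\theta|_\infty\le C\Big(\sigma r_1+(\sigma r_1)^{q/(q+2)}b^{2/(q+2)}+rb+|\Delta_{J_{\rm end}}|_1\Big).$$

*(ii) If $\mathbb E[u|z]=0$, then with probability at least $1-\alpha$,*
$$|\widehat\theta^\circ-\theta|_\infty\le C\big(\sigma r_1+r|\Delta_{J_{\rm exo}}|_1+|\Delta_{J_{\rm end}}|_1\big).$$

### 5.2. Well-Conditioned Designs

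In the proof of Theorem 4.1, many regressors share a weak factor, so the largest eigenvalue of $\mathbb E[xx^T]$ can be large. Up to a logarithm, the factor $s^{2/(q+2)}$ does not depend on this feature. It is present in well-conditioned models, including some with fewer regressors than observations.

**Theorem 5.2.** *Let $s$ exceed a sufficiently large absolute constant, and let $n\ge17s^2$, $L\ge K\ge17s^{2q/(q+2)}$, $L_1=1$ and $d=0$. Let $\mathcal P'$ consist of the laws in $\mathcal P$ for which all eigenvalues of $\mathbb E[xx^T]$ lie in $[1/2,3]$. Then every estimator $\widetilde\theta$ satisfies*
$$\sup_{P\in\mathcal P'}\mathbb P\Big(|\widetilde\theta-\theta|\ge\frac{c\,\sigma s^{2/(q+2)}}{\sqrt n\,\log s}\Big)\ge\frac14.$$

## 6. Appendix

### 6.1. Auxiliary Inequalities

We write $\mathbb E_{i-1}$ for expectation given the first $i-1$ observations. Part (i) of the next lemma is due to Bercu and Touati (2008), and part (ii) is standard.

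**Lemma 6.1.** *Let $X_i$ be a function of the first $i$ observations, and let $V,\tau>0$.*

*(i) If the $X_i$ are square integrable and $\mathbb E_{i-1}X_i=0$, then*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge\sqrt{2V\tau},\ \ \sum_i\big(X_i^2+\mathbb E_{i-1}X_i^2\big)\le V\Big)\le2e^{-\tau}.$$

*(ii) If $0\le X_i\le1$, then $\sum_i\mathbb E_{i-1}X_i\le2\sum_iX_i+2\tau$ with probability at least $1-e^{-\tau}$.*

**Proof.** For real $v$ we have $e^{v-v^2/2}\le1+v+v^2/2$. Hence
$$\exp\Big(\eta\sum_iX_i-\frac{\eta^2}2\sum_i\big(X_i^2+\mathbb E_{i-1}X_i^2\big)\Big)$$
has expectation at most $1$ for every real $\eta$. Markov's inequality with $\eta=\pm\sqrt{2\tau/V}$ gives (i). Since $e^{-v}\le1-v/2$ on $[0,1]$, the variable $\exp\big(\sum_i(\mathbb E_{i-1}X_i/2-X_i)\big)$ also has expectation at most $1$. This gives (ii). $\square$

For the lower bound we use the parameters
$$m=\lfloor s/2\rfloor,\quad N=\lfloor K^{1-\delta/3}\rfloor,\quad M=\min\big(L_1,\lfloor K^{\delta/3}\rfloor\big),\quad t=\gamma r,\quad a=\gamma r_1, \tag{6.1}$$
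where $\gamma\le1/(4\sqrt B)$ is a small constant. Under Assumption 2.2,
$$m\ge s/3,\qquad m\le N,\qquad N+m\le K,\qquad MN\le K,\qquad mt\le1/8,\qquad a\le1/8.$$
The letter $S$ ranges over the $m$-element subsets of $\{1,\dots,N\}$.

**Lemma 6.2.** *Let Assumption 2.2 hold, and let $P_\omega$ have density $1+h_\omega$ with respect to $P_0$. Suppose that either $\omega=(l,S)$ with $l\le M$ and*
$$0\le\mathbb E_0[h_{l,S}h_{l',S'}]\le\mathbf 1_{\{l=l'\}}\big(a^2+2t^2|S\cap S'|\big), \tag{6.2}$$
*or $\omega=S$ and*
$$0\le\mathbb E_0[h_Sh_{S'}]\le2t^2|S\cap S'|. \tag{6.3}$$
*Then (4.1) holds, provided $\gamma$ is small enough and $K_0$ is large enough.*

**Proof.** The chi-square divergence of the mixture from $P_0^{\otimes n}$ satisfies
$$1+\chi^2=\mathbb E\big(1+\mathbb E_0[h_\omega h_{\omega'}]\big)^n,$$
where $\omega,\omega'$ are independent and uniform. Put $\gamma'=3(B+1)\gamma^2/\delta$ and take $\gamma$ so small that $\gamma'\le1/2$. Then $e^{2nt^2}=(2L)^{2\gamma^2}\le K^{\delta/3}$, while $m^2/N\le K^{-2\delta/3}$.

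The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding (1963), Theorem 4). Thus
$$\mathbb Ee^{2nt^2|S\cap S'|}\le\Big(1+\frac mNe^{2nt^2}\Big)^m\le\exp(K^{-\delta/3}).$$
Under (6.3), this gives $\chi^2\le\exp(K^{-\delta/3})-1$.

Next, $2L_1\le(2M)^{3(B+1)/\delta}$, so that $e^{na^2}\le(2M)^{\gamma'}\le1+2M\gamma'$. Under (6.2) we obtain
$$\chi^2\le\frac{(1+2M\gamma')\exp(K^{-\delta/3})-1}M\le\exp(K^{-\delta/3})-1+6\gamma'.$$
Both bounds can be made smaller than $4\alpha^2$, and $\mathrm{TV}\le\sqrt{\chi^2}/2$. $\square$

### 6.2. Proofs

**Proof of Proposition 3.1.** We have $|\zeta_i|_1\le R$, so $|e_i|\le2R$. In both versions,
$$e_i\,\zeta_i^Tw_i\le e_i(\bar z_{li}-e_i)\le\frac{1-e_i^2}2. \tag{6.4}$$
The first inequality is an equality when no clipping occurs. Clipping from above decreases the prediction and forces $e_i\le0$, so the inequality is preserved. Clipping from below is symmetric.

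Let $\Phi(G)=\log\sum_k2\cosh(G_k/(2R))$. Give the $2K$ numbers $\pm w_{ki}$ probabilities proportional to $\exp(\pm G_{k,i-1}/(2R))$. The resulting variable lies in $[-1,1]$ and has mean $\zeta_i^Tw_i/R$. Its log-moment generating function at $e_i/(2R)$ is $\Phi(G_i)-\Phi(G_{i-1})$. By Hoeffding's lemma and (6.4),
$$\Phi(G_i)-\Phi(G_{i-1})\le\frac{e_i\,\zeta_i^Tw_i}{2R^2}+\frac{e_i^2}{8R^2}\le\frac{2-e_i^2}{8R^2}.$$
Sum over $i$, and use $\Phi(0)=\log(2K)$ and $\Phi(G_n)\ge|G_n|_\infty/(2R)$. This yields
$$4R\,\big|\mathbb E_n[ew]\big|_\infty+\mathbb E_n[e^2]\le2+\frac{8R^2\log(2K)}n\le10.\qquad\square$$

**Proof of Theorem 4.1.** By rescaling $y$ we may take $\sigma=3$. We construct one family for each of the four terms of $\psi$, and then use the family of the largest term. The last three families lie in $\mathcal P^\circ$, which gives the statement for $\psi^\circ$.

A *sign* is a variable with values $\pm1$, and it is *fair* if it has mean zero. Unless stated otherwise, $z_k=x_k$ for $k\le K$. Regressors and instruments that are not mentioned are fair signs independent of everything else. We apply Lemma 6.2 with the latent variables included among the observations, which can only increase the total variation distance. Under each $P_0$ below, $\beta=0$ and $\theta=0$.

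To check (c), note that the vectors concerned satisfy $|\Delta|_1\le4s|\Delta|_\infty$. Using the row of a largest coordinate of $\Delta$, we get
$$|\Psi\Delta|_\infty\ge\Big(\min_{k\le K}\Psi_{kk}-4s\max_{k\ne k'}|\Psi_{kk'}|\Big)|\Delta|_\infty. \tag{6.5}$$

*Step 1. The term $r_1^{q/(q+2)}(sr)^{2/(q+2)}$.* Set
$$\epsilon=\frac14\Big(\frac{r_1}{\sqrt B\,sr}\Big)^{q/(q+2)},\qquad p=\epsilon^2.$$
Since $r_1\le\sqrt B\,r$ and $q\ge2$,
$$p\le\frac1{16s},\qquad \epsilon^{1+2/q}\le\frac{r_1}{4sr}. \tag{6.6}$$

Let $A$ be Bernoulli with parameter $p$, and let $f_l,g_l$, $l\le M$, be fair signs, all independent. Define
$$\phi_l=(1-A)\epsilon f_l+Ag_l,\qquad \rho=\mathbb E\phi_l^2=p(2-p),\qquad H=1-A+Ap^{-1/q}.$$
Given these variables, draw independent signs $x_{lj}$, for $l\le M$ and $j\le N$, with means $\phi_l$. They are the regressors, and each is its own instrument. The doubtful instruments are $\bar z_l=f_l$. The diagonal entries of $\Psi$ equal $1$ and the other entries lie in $[0,\rho]$. As $\rho\le1/(8s)$, (6.5) gives (c).

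Under $P_0$, let $y=Hv$, where $v$ is an independent fair sign. Put $\xi_{lj}=x_{lj}-\phi_l$. These variables are centered given $(A,f,g)$, are uncorrelated with variance $1-\rho$, and vanish when $A=1$. Define
$$h_{l,S}=v\Big(t\sum_{j\in S}\xi_{lj}+\nu Ag_l\Big),\qquad \nu=mt\rho\,p^{1/q-1}\le2mt\,p^{1/q}.$$
Then $|h_{l,S}|\le4mt\le1$, and the density $1+h_{l,S}$ changes only the conditional law of $v$. Moreover,
$$\mathbb E_0[h_{l,S}h_{l',S'}]=\mathbf 1_{\{l=l'\}}\big(\nu^2p+t^2(1-\rho)|S\cap S'|\big).$$
By (6.6), $\nu\sqrt p\le st\,\epsilon^{1+2/q}\le a$. Hence (6.2) holds.

Under $P_{l,S}$, the conditional mean of $y$ given $(A,f,g,x)$ is
$$t\sum_{j\in S}\xi_{lj}+mt\,\frac\rho p\,Ag_l.$$
Let $\beta$ equal $t$ on $\{l\}\times S$ and zero elsewhere. Then $u=y-x^T\beta$ satisfies
$$\mathbb E[u\,|\,A,f,g,x]=mt\Big(\frac\rho pAg_l-\phi_l\Big). \tag{6.7}$$
Since $\mathbb E[\phi_lAg_l]=p$, we obtain $\mathbb E[x_{lj}u]=mt(\rho-\rho)=0$ for every $j\le N$. For $l'\ne l$, both $x_{l'j}$ and $f_{l'}$ are centered given $(A,f_l,g_l)$, so they too are uncorrelated with $u$. Thus $\mathbb E[zu]=0$, and the only non-zero coordinate of $\theta$ is
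$$\theta_l=\mathbb E[f_lu]=-mt\,\epsilon(1-p).$$
Its absolute value is at least $c\,r_1^{q/(q+2)}(sr)^{2/(q+2)}$. Finally, $\mathbb EH^q\le2$, so that $(\mathbb E|u|^q)^{1/q}\le2^{1/q}+mt\le3$.

*Step 2. The term $\min(d,s)r$.* Assume $d\ge1$, and set $D=\min(d,m)$ and $\epsilon=1/(32s)$. Let $f,\bar z_1,\eta_1,\dots,\eta_D$ be independent fair signs, and let $\bar\eta$ be the average of the $\eta_k$. Given these variables, draw independent signs $x_k,z_k$ for $k\le D$ and $x_{D+j}$ for $j\le N$, with respective means
$$\frac14\Big(\eta_k-\bar\eta+\frac fD+\bar z_1\Big),\qquad \frac{\eta_k+f}2,\qquad \epsilon f.$$
For $k,k'\le D$,
$$\Psi_{kk'}=\frac18\Big(\mathbf 1_{\{k=k'\}}-\frac1D+\frac1D\Big)=\frac18\mathbf 1_{\{k=k'\}}.$$
The other diagonal entries equal $1$. The other off-diagonal entries equal $0$, $\epsilon/2$, $\epsilon/(4D)$ or $\epsilon^2$. Hence (6.5) gives (c) with constant $1/8-2s\epsilon=1/16$.

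Under $P_0$, let $y$ be an independent fair sign. Define
$$h_S=ty\sum_{j\in S}(x_{D+j}-\epsilon f).$$
Then $|h_S|\le1$, only the conditional law of $y$ changes, and (6.3) holds.

Let $\beta$ equal $-4\epsilon mt$ on the first $D$ coordinates, $t$ on $D+S$, and zero elsewhere. It has $D+m\le s$ non-zero coordinates. The conditional mean of $\sum_{k\le D}x_k$ given $(f,\eta,\bar z,z)$ is $(f+D\bar z_1)/4$. Therefore, under $P_S$,
$$\mathbb E[u\,|\,f,\eta,\bar z,z]=-\epsilon mtf+\epsilon mt(f+D\bar z_1)=\epsilon mtD\,\bar z_1.$$
As $\bar z_1$ is independent of $z$, we have $\mathbb E[u|z]=0$. The only non-zero indicator is $\theta_1=\epsilon mtD\ge c\min(d,s)r$. Also $|u|\le1+2mt\le2$.

*Step 3. The term $sr^2$.* Under $P_0$, let $y$ and the coordinates of $x$ and $\bar z$ be independent fair signs. Put $\mu_S=t\sum_{j\in S}x_j$ and $h_S=(y+\bar z_1)\mu_S$. Then $|h_S|\le1$, (6.3) holds, and the law of $(x,z)$ is unchanged, so (c) holds. Under $P_S$,
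$$\mathbb E[y|z]=\mathbb E[\bar z_1|z]=\mu_S,\qquad \mathbb E[y\bar z_1]=0.$$
Thus $u=y-\mu_S$ satisfies $\mathbb E[u|z]=0$ and $|u|\le2$. The only non-zero indicator is $\theta_1=-\mathbb E\mu_S^2=-mt^2$.

*Step 4. The term $r_1$.* With $P_0$ as in Step 3, take $h_{l,S}=ay\bar z_l$ for $l\le M$. Then (6.2) holds, $\beta=0$ and $\mathbb E[u|z]=0$. The only non-zero indicator is $\theta_l=a$.

In each step, Lemma 6.2 gives (4.1). To deduce the bound for estimators, consider the test that rejects $P_0$ when $|\widetilde\theta|_\infty\ge c\sigma\psi/2$. By (4.1), its two error probabilities add up to at least $1-\alpha$. Either error implies $|\widetilde\theta-\theta|_\infty\ge c\sigma\psi/2$. $\square$

**Proof of Theorem 5.1.** By Proposition 3.1, both versions satisfy, for $1\le R\le1/r$,
$$|\widehat\theta_l(R)-\theta_l|\le\big|\mathbb E_n[eu]-\theta_l\big|+\frac3R|\Delta_{J_{\rm exo}}|_1+4|\Delta_{J_{\rm end}}|_1. \tag{6.8}$$
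For the last term we used $|\mathbb E_n[ex_k]|\le\sqrt{10}$. By Markov's inequality, the event $\mathcal G=\{\mathbb E_n|u|^q\le2\sigma^q/\alpha\}$ has probability at least $1-\alpha/2$.

We first prove (i). Let $R_0=(b/(\sigma r_1))^{q/(q+2)}$, and let $R_*$ be the largest element of $\mathcal R$ not exceeding $\max(1,R_0)$. This radius is not random, and $R_*\ge\frac12\min(R_0,1/r)$. Hence
$$\sigma r_1R_*^{2/q}+\frac b{R_*}\le\sigma r_1+3(\sigma r_1)^{q/(q+2)}b^{2/(q+2)}+2rb. \tag{6.9}$$

Fix $l$ and $R=2^{-j}R_*\in\mathcal R$ with $j\ge0$, and put $\tau=\log(12L_1/\alpha)+j$. Since $\zeta_i$ depends only on the past and $\mathbb E[wu]=0$, the variables $X_i=e_iu_i-\theta_l$ are martingale differences. Lemma 6.1(ii), applied to $e_i^2/(4R^2)$, shows that with probability at least $1-e^{-\tau}$,
$$\frac1n\sum_i\mathbb E_{i-1}e_i^2\le20+\frac{8R^2\tau}n\le C. \tag{6.10}$$
The last inequality uses $R\le2^{-j}/r$ and $r_1\le\sqrt B\,r$.

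Since $|e_i|\le2R$, Hölder's inequality gives
$$\mathbb E_n[e^2u^2]\le(2R)^{4/q}\big(\mathbb E_n[e^2]\big)^{1-2/q}\big(\mathbb E_n|u|^q\big)^{2/q}.$$
The same inequality holds with $\frac1n\sum_i\mathbb E_{i-1}$ in place of $\mathbb E_n$. Also $|\theta_l|\le\sigma$. Thus $\mathcal G$ and (6.10) imply
$$\sum_i\big(X_i^2+\mathbb E_{i-1}X_i^2\big)\le Cn\sigma^2R^{4/q}.$$
Apply Lemma 6.1(i) and take a union bound over $l$ and $j$. The total failure probability is at most $\alpha/2+(\alpha/4)\sum_{j\ge0}e^{-j}\le\alpha$. On the remaining event, for all $l$ and $j$,
$$\big|\mathbb E_n[eu]-\theta_l\big|\le C\sigma r_1R_*^{2/q}\,2^{-2j/q}\sqrt{1+j}.$$
The factor $2^{-2j/q}\sqrt{1+j}$ is bounded by a constant depending on $q$. Therefore (6.8) yields, for all $R\in\mathcal R$ with $R\le R_*$,
$$|\widehat\theta(R)-\theta|_\infty\le\frac{3\widehat b}R+\Gamma,\qquad \Gamma=C\sigma r_1R_*^{2/q}+4|\Delta_{J_{\rm end}}|_1. \tag{6.11}$$

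If $\widehat R\ge R_*$, the cubes $I(\widehat R)$ and $I(R_*)$ meet. Then $|\widehat\theta-\widehat\theta(R_*)|_\infty\le12\widehat b/R_*$, and so $|\widehat\theta-\theta|_\infty\le15b/R_*+\Gamma$.

If $\widehat R<R_*$, then $\theta\notin I(R)$ for some $R\le2\widehat R\le R_*$. By (6.11), $\Gamma>3\widehat b/R\ge3\widehat b/(2\widehat R)$. Using (6.11) at $\widehat R$ gives $|\widehat\theta-\theta|_\infty\le3\Gamma$. In both cases, (i) follows from (6.9).

For (ii), the clipped prediction is a function of $z_i$ and of the past. Since $\mathbb E[u|z]=0$, the $X_i$ are again martingale differences. Now $|e_i|\le2$, so $\sum_i(X_i^2+\mathbb E_{i-1}X_i^2)\le Cn\sigma^2$ on $\mathcal G$. Apply Lemma 6.1(i) with $\tau=\log(4L_1/\alpha)$, take a union bound over $l$, and use (6.8) with $R=1/r$. $\square$

**Proof of Theorem 4.2.** Apply Markov's inequality to $\mathbb E_n[u^2]$, Lemma 6.1(i) to the variables $z_{li}u_i$, and Hoeffding's inequality to the variables $z_{li}x_{ki}$. Since $K\le L$, there are constants $C_1,C_2$ depending only on $\alpha$ such that, with probability at least $1-\alpha/2$,
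$$\big|\mathbb E_n[zu]\big|_\infty\le C_1\sigma r=\lambda,\qquad \max_{l,k}\big|\mathbb E_n[z_lx_k]-\Psi_{lk}\big|\le C_2r.$$
On this event $\beta$ is feasible in (4.2), so $|\widehat\beta|_1\le|\beta|_1$. Hence $\Delta=\widehat\beta-\beta$ satisfies $|\Delta_{J(\beta)^c}|_1\le|\Delta_{J(\beta)}|_1$ and $|\Delta|_1\le2s|\Delta|_\infty$. By (c),
$$\kappa|\Delta|_\infty\le|\Psi\Delta|_\infty\le2\lambda+2C_2sr|\Delta|_\infty.$$
For $c_0\le\kappa/(4C_2)$, this gives $|\Delta|_\infty\le4\lambda/\kappa$. It follows that
$$|\Delta|_1\le\widehat b,\qquad |\Delta_{J_{\rm end}}|_1\le8\min(d,s)\lambda/\kappa.$$
It remains to apply Theorem 5.1 at level $\alpha/2$ with $b=\widehat b$. $\square$

**Proof of Corollary 4.3.** The positive statements hold on the event $|\widehat\theta-\theta|_\infty\le C\sigma\psi$. An estimator of $J(\theta)$ gives a test of $P_0$ against the mixture, so the negative statement in (i) follows from (4.1).

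Under the mixture, a valid confidence set contains a point of sup-norm at least $c\sigma\psi$ with probability at least $1-\alpha$. By (4.1), it does so under $P_0$ with probability at least $1-2\alpha$. Under $P_0$ it also contains $0$ with probability at least $1-\alpha$. This proves (ii). $\square$

**Proof of Theorem 5.2.** We combine the rare event of Step 1 in the proof of Theorem 4.1 with moment matching. Moment matching is a standard way to hide a common shift behind a sparse vector; see Carpentier, Delattre, Roquain and Verzelen (2021). In place of (6.1), set
$$N=\lceil16s^{2q/(q+2)}\rceil,\qquad k_0=\lceil\log s\rceil,\qquad \tau=\frac s{4k_0N},\qquad t=\frac{c_1}{\sqrt n},$$
where the absolute constant $c_1\le1$ is chosen below. Then $16s\le N\le\min(K,17s^2)\le n$.

Use the design of Step 1 with $M=1$ and $p=\epsilon^2=1/N$, dropping the index $l$. Condition (c) holds as before. The eigenvalues of $\mathbb E[xx^T]$ belong to $\{1-\rho,1,\Lambda\}$, where $\Lambda=1+(N-1)\rho\le3$.

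*The prior.* Bernstein's inequality states that a polynomial $Q$ of degree at most $k_0$ satisfies $|Q'(v)|\le k_0(1-v^2)^{-1/2}\sup_{[-1,1]}|Q|$ for $|v|<1$. If $Q$ is odd, it follows that $|Q(\tau)|\le2k_0\tau\sup_{[-1,1]}|Q|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$, of total variation at most $2k_0\tau$, such that $\int Q\,d\mu=Q(\tau)$ for all these odd $Q$. We may take $\mu$ non-negative, by reflecting its negative part about zero and changing the sign of that part.

Normalize the sum of $\mu$ and a unit mass at $-\tau$ to a probability measure $\pi$. The odd moments of $\pi$ vanish up to order $k_0$, and its mass outside $\{-\tau\}$ is at most $s/(2N)$. Let $T_1,\dots,T_N$ be independent with law $\pi$.

*The laws.* Given $T$ and $\omega\in\{-1,1\}$, let
$$y=\omega t\Big(\sum_{j\le N}T_jx_j+\Lambda\tau NAg\Big)+Hv,\qquad \beta_j=\omega t(T_j+\tau)\quad(j\le N),$$
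where $v$ is now an independent standard normal variable and the other coefficients vanish. Then
$$u=\omega t\tau\Big(\Lambda NAg-\sum_{j\le N}x_j\Big)+Hv.$$
For $j\le N$ we have $\mathbb E[x_jAg]=1/N$ and $\mathbb E[x_j\sum_{j'\le N}x_{j'}]=\Lambda$. Hence $\mathbb E[zu]=0$. Moreover,
$$\theta=\mathbb E[fu]=-\omega\,\frac{(1-p)\,ts}{4k_0\sqrt N},\qquad |\theta|\ge\frac{c\,s^{2/(q+2)}}{\sqrt n\log s}.$$
Since $|u-Hv|\le4t\tau N\le1$, the $L^q$ norm of $u$ is bounded by a constant depending only on $q$. By rescaling, we may take this constant as $\sigma$. Chebyshev's inequality shows that $|J(\beta)|\le s$ with prior probability at least $1-2/s$.

*The distance between the two mixtures.* Below, $o(1)$ denotes a quantity that tends to zero as $s\to\infty$, uniformly in the other parameters.

First remove the term containing $Ag$ from $y$. Given $T$, the Kullback–Leibler divergence between the original and the modified samples is at most
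$$\frac n2(\Lambda t\tau N)^2p^{1+2/q}\le\frac{c_1^2}{k_0^2},$$
because $N^{1+2/q}\ge s^2$. By Pinsker's inequality, this changes each mixture by $o(1)$ in total variation.

Let $\mathbf X$ be the $n\times N$ matrix of the first $N$ regressors. Given the latent variables, $\mathbf X$ is the sum of a matrix with independent, centered, bounded entries and a matrix whose $i$th row has all entries equal to $\phi_i$. The first has expected operator norm $O(\sqrt n+\sqrt N)$ (Vershynin (2018), Theorem 4.4.5). The second has expected squared norm $nN\rho\le2n$. We can therefore fix $c_1$ so that $t\|\mathbf X\|\le1$ with probability at least $7/8$.

On this event, $\operatorname{diag}(H_i^2)-t^2\mathbf X\mathbf X^T$ is positive semidefinite. Given the design and the latent variables, the modified outcomes then have the law of
$$t\mathbf X(\omega T+W)+W'.$$
Here $W$ is standard normal in $\mathbb R^N$, and $W'$ is an independent centered Gaussian vector with the above covariance. So the conditional distance between the cases $\omega=1$ and $\omega=-1$ is at most $N$ times the distance between the laws of $T_1+W_1$ and $-T_1+W_1$.

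With respect to the standard normal law, $\pm T_1+W_1$ has density $\sum_j\mathbb E[(\pm T_1)^j]\,\mathrm{He}_j/j!$. The Hermite polynomials $\mathrm{He}_j$ are orthogonal with squared norms $j!$. The last distance is therefore at most
$$\frac12\Big(\sum_{j>k_0}\frac4{j!}\Big)^{1/2}\le\Big(\frac2{(k_0+1)!}\Big)^{1/2}.$$
This is $o(1/N)$, since $N\le17e^{2k_0}$.

Finally, condition both priors on $|J(\beta)|\le s$. They are then supported on $\mathcal P'$, and the two mixtures are at distance at most $1/8+o(1)\le1/2$. Every guess of $\omega$ is thus wrong with probability at least $1/4$ under one of them. Applying this to the guess based on the sign of $\widetilde\theta$ proves the theorem. $\square$
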